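# ON THE LIMITS OF CONSISTENCY OF DEHEUVELS' RECURSIVE DENSITY ESTIMATE WITH DATA-DEPENDENT MONOTONE BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider the recursive estimate $\sum_{i\le n}K((x-X_i)/h_i)\big/\sum_{i\le n}h_i^d$ of a density on $\mathbb R^d$, where the sample is independent and $K$ is a Riemann integrable density with compact support. For nonrandom bandwidths it is strongly consistent when $h_n\to0$ and $\sum h_n^d=\infty$. We let the bandwidths depend on $x$ and on the whole sample, requiring that $h_n(x)$ be nonincreasing in $n$ and constant on dyadic cubes of side $\rho_n$. Here $\rho_n$ is nonincreasing and $n\rho_n^d$ is nondecreasing up to a constant factor.

We show that the same two conditions give almost everywhere convergence for all such bandwidths if and only if $\sum 1/(n^2\rho_n^d\log n\log\log n)<\infty$. If the series diverges, then for every density some such choice drives the estimate to $0$ almost everywhere along a subsequence. If $h_n$ may use only $X_1,\dots,X_n$, the exact condition is $n\rho_n^d\to\infty$.

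## 1. Introduction.

Suppose that $X_1,X_2,\dots$ are drawn independently from a density $f$ on $\mathbb R^d$, and that $K$ is a known density. Deheuvels [2] introduced the estimate

$$f_n(x)=\frac1{S_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_i}\Big),\qquad S_n=\sum_{i=1}^nh_i^d. \tag{1}$$

Devroye [4, Theorems 5 and 6] proved the following. If $K$ is bounded with compact support and the numbers $h_n$ satisfy

$$h_n\to0,\qquad S_n\to\infty, \tag{2}$$

then $f_n(x)\to f(x)$ with probability one (w.p.1) at each Lebesgue point $x$, and $\int|f_n-f|\to0$ w.p.1. No iterated logarithm appears, and $nh_n^d$ may even tend to $0$. For nonrandom bandwidths this is essentially final; see [3] and [5, Chapter 7] for converses.

The null sets in these theorems depend on $\{h_n\}$, so bandwidths chosen after looking at the data are not covered. Such choices were treated for the Parzen–Rosenblatt estimate by Devroye and Penrod [6] and by Einmahl and Mason [7], and for histograms by Lugosi and Nobel [10]. Those results rely on windows or cells that hold a growing number of observations, which (2) does not provide. We determine how much dependence on the data and on $x$ is compatible with (2).

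A *mesh* is a sequence $1\ge\rho_1\ge\rho_2\ge\cdots$ of powers of $1/2$ obeying Deheuvels' quasi-monotonicity condition

$$m\rho_m^d\ge c\,n\rho_n^d\qquad(\text{some }c>0,\text{ all }m\ge n). \tag{3}$$

A *rule* is a sequence of functions $h_1\ge h_2\ge\cdots>0$ on $\mathbb R^d$ such that $h_n$ is constant on each dyadic cube of side $\rho_n$. Given a rule, we read (1) and (2) with $h_i=h_i(x)$. The decisive condition is

$$\sum_{n\ge3}\frac1{n^2\rho_n^d\,\log n\,\log\log n}<\infty. \tag{4}$$

If (4) fails, a rule satisfying (2) destroys both pointwise and integral convergence (Theorem 1). If (4) holds, there is one event of probability one on which every rule satisfying (2) gives almost everywhere convergence (Theorem 2).

For example, if $n\rho_n^d\asymp(\log\log\log n)^\beta$ with $\beta\ge0$, then (4) means $\beta>1$. The two conditions used in [4] for strong consistency of the Wolverton–Wagner–Yamato estimate, when imposed on the mesh, read $n\rho_n^d/\log\log n\to\infty$ and $\sum n^{-2}\rho_n^{-d}<\infty$. Each is strictly stronger than (4). Section 3 gives the exact condition for rules that cannot look ahead.

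## 2. Main Results.

Throughout, $f$ is an arbitrary density, $\mu$ is its measure, and $\{\rho_n\}$ is a mesh. The density $K$ is bounded by $M$, vanishes outside $[-b,b]^d$, and is continuous almost everywhere. Dyadic cubes are half-open and have side at most $1$. We write $Q_j(x)$ for the one of side $2^{-j}$ containing $x$, and $|\cdot|$ for Lebesgue measure. By (3), $n\rho_n^d$ either is bounded or tends to infinity, and (4) forces the latter.

**THEOREM 1.** *If (4) fails, then for every $f$ there are nonrandom integers $t_1<t_2<\cdots$ and a rule, depending measurably on the sample and satisfying (2) at every $x$, such that w.p.1*

$$f_{t_k}(x)\to0\quad\text{for almost all }x.$$

*In particular $\int(f-f_{t_k})_+\to1$ w.p.1.*

*Proof of Theorem 1.* We keep the bandwidth large on cubes that will receive no observations. Monotonicity and the mesh force us to keep it large nearby as well, and the main task is to bound the cost of this.

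For a dyadic cube $R$ of side $r$ put $R^*=R+[-br,br]^d$. If $x\in R$ and $h\le r$, then $K((x-y)/h)\le M1_{R^*}(y)$. Let

$$\Lambda_m=1+\max\{n\rho_n^d:\ n\le\exp\exp3^m\}.$$

By (3), $n\rho_n^d$ is at least a fixed positive multiple of $\Lambda_m$ when $\log\log n>3^m$. The sum of $1/(n\log n\log\log n)$ over $3^m<\log\log n\le3^{m+1}$ is bounded in $m$. Since (4) fails,

$$\sum_m1/\Lambda_m=\infty. \tag{5}$$

The rule is built in epochs $A=1,2,\dots$. Epoch $A$ ends at time $t_A$ and takes its bandwidths from a nonrandom finite set.

*The schedule of epoch $A$.* Choose a power $r_1$ of $1/2$, smaller than all bandwidths available to earlier epochs, with $Ar_1^d\le1/2$. Put $h_n\equiv r_1$ for the first $r_1^{-d}$ indices of the epoch, and call the last of them $n_0$. Since the rule will be monotone, these steps ensure (2) everywhere.

The rest of the epoch consists of rounds $l=1,\dots,l^*$. A round of *type* $m$ has parameters

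$$s_l=2^m,\qquad p_l=2^{-3Ads_l}.$$

Let $\kappa\in(0,1)$ be small and $m_0$ large; both are chosen below. For $m=m_0,m_0+1,\dots$ in turn, schedule $\lfloor\kappa2^{3Ad2^m}/\Lambda_m\rfloor$ rounds of type $m$ if $\Lambda_m\le2^m$, and none otherwise. The $p_l$ of type $m$ add up to at most $\kappa/\Lambda_m$. By (5) their total over all types diverges, so we may stop at an $l^*$ with $\prod_{l\le l^*}(1-p_l)\le2^{-A}$. Define

$$r_{l+1}^d=p_lr_l^d,\qquad u_l=s_lr_l^{-d},\qquad n_l=n_{l-1}+u_l,\qquad t_A=n_{l^*}.$$

Round $l$ consists of the indices $n_{l-1}<n\le n_l$. Note that $u_{l+1}\ge2u_l$.

There are at most $2^{3Ad2^m}$ rounds of type $m$. Hence a round of type $m$ has $\log\log n_l\le C2^m$, where $C$ depends only on $A,d,n_0,r_1$. If $m_0$ is large, this is at most $3^m$, so that

$$n\rho_n^d\le\Lambda_m\le s_l\quad(n\le n_l),\qquad\text{and therefore}\quad\rho_{n_l}\le r_l. \tag{6}$$

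*The rule.* Call $R$ *eligible* if $\mu(R^*)\le A|R|$. For an eligible $R$ of side $r_l$, the probability that $R^*$ receives no observation in round $l$ is at least $(1-Ar_l^d)^{u_l}\ge e^{-2As_l}\ge p_l$. Call such an $R$ a *hole of round $l$* if this happens and an independent coin shows heads. The coin is biased so that $R$ is a hole with probability exactly $p_l$. Since $\mu(R^*)\le1/2$, for $n$ in round $l$ and any Borel set $B$ we have

$$P\{X_n\in B,\ R\text{ is a hole}\}\le2p_l\,\mu(B). \tag{7}$$

For $n$ in round $l$, define $h_n(x)$ by the first case that applies:

- $h_n(x)=r_{l^*+1}$ if $x$ lies in a hole of an earlier round of this epoch;
- $h_n(x)=r_l$ if the cube of side $\rho_n$ containing $x$ meets a hole of round $l$;
- $h_n(x)=r_{l+1}$ otherwise.

This is nonincreasing in $n$. By (6), holes of earlier rounds are unions of cubes of side $\rho_n$, so it is a rule.

*The cost.* Fix an $x$ all of whose dyadic cubes are eligible, and let $R_l$ be the one of side $r_l$. Let $N_l$ count the indices $n$ in round $l$ such that either $X_n\in R_{l+1}^*$, or $X_n\in R_l^*$ and the cube of side $\rho_n$ containing $x$ meets a hole of round $l$. The round adds at most $MN_l$ to the numerator of (1).

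A cube of side $\rho_n$ meets $\max(1,\rho_n^d/r_l^d)$ cubes of side $r_l$. For a round of type $m$, put $v=2p_l\Lambda_m/r_l^d$. Then (6) and (7) give

$$EN_l\le Ap_ls_l+Ar_l^d\sum_{i=1}^{u_l}\{2p_l+\min(1,v/i)\}.$$

Now $\sum_{i\le u_l}\min(1,v/i)\le2v\log(1+u_l/v)$, and $\log(1+u_l/v)\le\log(1+s_l/p_l)\le4Ads_l$. Thus $EN_l\le19A^2d\,p_l\Lambda_ms_l$. Summing by types,

$$\sum_{k\le l}EN_k\le38A^2d\,\kappa s_l. \tag{8}$$

Let $\nu$ be the first $l$ for which $R_l$ is a hole. It exists with probability at least $1-2^{-A}$. Round $\nu$ adds $s_\nu$ to the denominator of (1) and nothing to the numerator. Later rounds add at most $MN'$ to the numerator, where $N'$ counts the $n\in(n_0,t_A]$ with $X_n\in R^*_{l^*+1}$. We have $EN'\le2Ap_{l^*}s_{l^*}\le2A$.

The pairs $(N_l,1\{R_l\text{ is a hole}\})$ are independent. So for $k<l$ we have $E\{N_k\mid\nu=l\}\le EN_k/(1-p_k)\le2EN_k$. By (8),

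$$E\{f_{t_A}(x);\ \nu\text{ exists}\}\le M\{(n_0+2A)2^{-m_0}+76A^2d\,\kappa\}.$$

Choose $\kappa$ and $m_0$ to make this at most $4^{-A}$. Then $P\{f_{t_A}(x)>2^{-A}\}\le2^{1-A}$.

If $x$ is a Lebesgue point, all its dyadic cubes are eligible once $A$ is large. The Borel–Cantelli lemma and Fubini's theorem show that w.p.1, $f_{t_A}\to0$ almost everywhere. By Fubini's theorem again, the coins can be fixed at one outcome for which this remains true. The last assertion follows by dominated convergence. ∎

The next theorem shows that the example cannot be extended to any other mesh.

**THEOREM 2.** *(i) If (4) holds, then w.p.1 the following is true for all rules simultaneously: $f_n(x)\to f(x)$ for almost all $x$ at which (2) holds.*

*(ii) If only $n\rho_n^d\to\infty$, the same is true for almost all $x$ at which $h_n(x)\to0$ and $S_n(x)\ge(\log\log n)^5$ for all large $n$.*

*Proof of Theorem 2.* We sort the observations by the size of their bandwidths.

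*Step 1. A uniform estimate.* Fix a dyadic cube $U$ of side $1$, a vector $z\in\mathbb Z^d$ and an integer $A\ge1$. For $x\in U$ and $j\ge0$, let $W_j(x)=Q_j(x)+2^{-j}z$ if this cube has $\mu$-measure at most $A2^{-jd}$, and let $W_j(x)=\emptyset$ otherwise. For $t\ge0$ put

$$\xi_j(t,x)=\sum_{1\le i<t}\big(1\{X_i\in W_j(x)\}-\mu(W_j(x))\big).$$

Call $\tau:U\to\{1,2,\dots\}$ a *stopping function* if each set $\{\tau\le n\}$ is a union of dyadic cubes of side $\rho_n$. An *$s$-family* is a sequence $\tau_0,\tau_1,\dots$ of stopping functions such that, on $U$,

$$\tau_j\ge2^{j/2},\qquad\sum_j\lambda_j\le s,\qquad\text{where }\lambda_j=2^{-jd}\tau_j.$$

For such a family write $Y_j(x)=\xi_j(\tau_j(x),x)$.

Fix rationals $\varepsilon\in(0,1)$ and $\gamma>1$, and let $s$ run through the powers $\gamma^m$. Put

$$\ell=\lfloor s^{1/4}\rfloor,\qquad n(s)=2^{2^{\ell-1}},\qquad L(s)=\min\Big(s^{1/2},\inf_{n\ge n(s)}n\rho_n^d\Big).$$

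Assume (4). Apply Lemma 4 of the Appendix to the indices $j\le2^\ell$, and Lemma 3 with $L=L(s)$ to the others. For large $s$ we obtain a random variable $V_s$ with $EV_s\le C(s^{-1/4}+1/L(s))$ such that, for every $s$-family and every $J\ge2^\ell$,

$$\Big|\Big\{x\in U:\Big|\sum_{j\le J}Y_j(x)\Big|>13\varepsilon s\Big\}\Big|\le V_s. \tag{9}$$

The sum of $1/(n\log n\log\log n)$ over $n(s/\gamma)<n\le n(s)$ tends to $\frac14\log\gamma$. For each such $n$, the infimum in $L(s)$ is at least $cn\rho_n^d$, by (3). Thus (4) gives $\sum_s1/L(s)<\infty$, and $\sum_sV_s<\infty$ w.p.1. Also,

$$B(x)=\sum_j\ \sup_{t\le\lceil2^{j/2}\rceil}|\xi_j(t,x)|$$

has mean at most $2A\sum_j2^{-j/2}$, so $\int_UB<\infty$ w.p.1. From now on fix a sample for which $\sum_sV_s$ and $\int_UB$ are finite for all the countably many choices of $U,z,A,\varepsilon,\gamma$.

*Step 2. From rules to families.* Take any rule and any integer $q\ge4$. Put

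$$T_s=\inf\{n:S_n>s\},\qquad T_{j,q}=\min\big(T_s,\ \inf\{n:h_n\le q2^{-j}\}\big).$$

The $T_{j,q}$, which also depend on $s$, are stopping functions. By monotonicity of the rule,

$$\sum_j2^{-jd}(T_{j,q}-1)=\sum_{i<T_s}\ \sum_{j:\,q2^{-j}<h_i}2^{-jd}\le\sum_{i<T_s}2(h_i/q)^d\le s/2.$$

Hence $\tau_j=\max(T_{j,q},\lceil2^{j/2}\rceil)$ is an $s$-family when $s\ge12$.

If $T_s(x)$ and $B(x)$ are finite, then $\sum_jY_j(x)$ converges absolutely and differs from $\sum_j\xi_j(T_{j,q}(x),x)$ by at most $2B(x)$. Let $J\to\infty$ in (9) using Fatou's lemma, and apply the Borel–Cantelli lemma on $U$. For almost all $x\in U$ satisfying (2), we get

$$\sum_j\xi_j(T_{j,q}(x),x)=o(s). \tag{10}$$

Under the hypotheses of (ii), Lemma 4 still handles $j\le2^\ell$. For large $s$ we have $T_s(x)\le1+\exp\exp s^{1/5}\le n(s)$, so the indices $j>2^\ell$ contribute at most $B(x)$. Thus (10) holds in this case too.

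Fix one of the points under consideration that is a Lebesgue point and satisfies (10) for all $z,A,q,\gamma$. Since $2^{jd}\mu(Q_j(x)+2^{-j}z)\to f(x)$, for each $z$ we may take $A$ so large that no $W_j(x)$ is empty.

*Step 3. The kernel.* Let $K^+_{q,z}$ and $K^-_{q,z}$ be the supremum and infimum of $K(v/w)$ over $v\in-z+[-1,1]^d$ and $q-1\le w\le q$. For each $q$ only finitely many are nonzero. Since $K$ is Riemann integrable, $q^{-d}\sum_zK^\pm_{q,z}\to1$ as $q\to\infty$.

Fix an integer $a\ge2$. For all but finitely many $i$ there is a unique pair $(j,q)=(j_i,q_i)$ with

$$j\ge0,\qquad2^a<q\le2^{a+1},\qquad(q-1)2^{-j}<h_i(x)\le q2^{-j}.$$

We omit the remaining $i$. Then $K((x-X_i)/h_i)$ lies between the two sums

$$\sum_zK^\pm_{q_i,z}\,1\{X_i\in Q_{j_i}(x)+2^{-j_i}z\}. \tag{11}$$

The indices $i<T_s$ with a given pair $(j,q)$ are those with $T_{j,q}\le i<T_{j,q-1}$. So by (10), replacing each indicator in (11) by the $\mu$-measure of its cube changes the total over $i<T_s$ by $o(s)$.

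After this replacement, the $i$-th term differs from $f(x)h_i^d$ by at most $(\eta_af(x)+o(1))h_i^d$ as $i\to\infty$, where $\eta_a\to0$ as $a\to\infty$. Also $S_{T_s-1}/s\to1$. Toeplitz's lemma, followed by $a\to\infty$, gives

$$\frac1s\sum_{i<T_s}K((x-X_i)/h_i)\to f(x).$$

We finish with the interpolation familiar from Etemadi [8]. If $T_s\le n<T_{\gamma s}$, then $s<S_n\le\gamma s$, and the numerator of (1) is nondecreasing in $n$. All limit points of $f_n(x)$ therefore lie in $[f(x)/\gamma,\gamma f(x)]$. Let $\gamma\downarrow1$. ∎

**COROLLARY.** *If (4) holds, then w.p.1, $\int(f-f_n)_+\to0$ for every rule satisfying (2) almost everywhere. In particular, w.p.1 we have $f_n\to f$ almost everywhere and $\int|f_n-f|\to0$ for all nonincreasing numerical sequences satisfying (2) simultaneously.*

*Proof.* The first claim follows by dominated convergence. For the second take $\rho_n\equiv1$. Here $f_n$ is a density, so $\int|f_n-f|=2\int(f-f_n)_+$. ∎

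*Remark 1.* (Covering by random intervals). Boshernitzan and Chaika [1] studied sequences $\{x_n\}$ such that the intervals $(x_n-h_n,x_n+h_n)$ cover almost every point of $[0,1]$ infinitely often for every nonincreasing $\{h_n\}$ with divergent sum. The question goes back to Kurzweil [9], and almost every uniform sample has this property. When $h_n\to0$, the Corollary gives the asymptotic count, again for all such radii at once: almost every point lies in $(2+o(1))S_n$ of the first $n$ intervals.

*Remark 2.* (Monotonicity cannot be dropped). Let $D$ be an open ball with $0<\mu(D)<1$. Put $h_n=2^{-n}$ if $X_n\in D$, and $h_n=n^{-1/d}$ otherwise. Then (2) holds w.p.1. At each Lebesgue point in $D$ the numerator of (1) has bounded mean, so $f_n\to0$ there w.p.1.

## 3. A Note on On-line Rules.

Call a random rule *on-line* if $h_n(x)$ is a measurable function of $x,X_1,\dots,X_n$. The rule in Theorem 1 is not on-line, and when $n\rho_n^d\to\infty$ this cannot be avoided.

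**THEOREM 3.** *(i) If $n\rho_n^d\to\infty$, then for each on-line rule, w.p.1, $f_n(x)\to f(x)$ for almost all $x$ at which (2) holds.*

*(ii) Otherwise there are a constant $\alpha>0$ and an on-line rule, neither depending on $f$, such that (2) holds everywhere and*

$$f_n(x)\to\frac{\alpha f(x)^2}{1+\alpha f(x)}<f(x)\quad\text{w.p.1}$$

*at each Lebesgue point with $f(x)>0$.*

*Proof of Theorem 3.* (i) It suffices to bound the expectation of the left side of (9) by $C/s$, uniformly in $J$, for the families of Step 2. Fatou's lemma and the Borel–Cantelli lemma then give (10), and Step 3 applies unchanged.

For fixed $x$, the event $\{\tau_j(x)\ge i\}$ is determined by $X_1,\dots,X_{i-1}$. Orthogonality of martingale differences gives

$$E\Big(\sum_{j\le J}\xi_j(\tau_j+1,x)\Big)^2\le2\sum_jE\tau_j\sum_{k\ge j}\mu(W_k(x))\le4As.$$

This sum differs from $\sum_{j\le J}Y_j$ by at most $2A+\sum_{j\le J}g_j$, where $g_j(x)=1\{X_{\tau_j(x)}\in W_j(x)\}$.

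Take $L=1/\varepsilon$. For all $j$ beyond a fixed $j_0$, the partitions $\pi_j$ of (12) below exist. On each $Q\in\pi_j$ the index $\tau_j$ is constant, so $\int_Qg_j\le2^{-jd}$. The average $\bar g_j$ of $g_j$ over $Q$ is therefore at most $\varepsilon\lambda_j$. By Lemma 2, $\|\sum_{j_0<j\le J}(g_j-\bar g_j)\|_2^2\le48s$. Chebyshev's inequality gives the required bound for large $s$.

(ii) Choose an integer $\Lambda\ge\sup_n n\rho_n^d$, and put

$$a_l=2^{-l^2},\qquad n_l=\Lambda a_l^{-d},\qquad r_l=a_l\,l^{-1/d}.$$

Let $B_l(x)$ be the cube of side $3a_l$ concentric with $Q_{l^2}(x)$. Put $h_n=r_1$ for $n\le n_1$. For $n_l<n\le n_{l+1}$, put $h_n(x)=r_l$ if none of $X_{n_l+1},\dots,X_n$ lies in $B_l(x)$, and $h_n(x)=r_{l+1}$ otherwise. Since $\rho_n<a_l$ for $n>n_l$, this is an on-line rule.

Compare it with the nonrandom sequence that equals $r_{l+1}$ throughout the $l$-th block. For that sequence, the sum of $d$-th powers up to block $l$ is asymptotic to $\Lambda\log l$. In particular our rule satisfies (2) everywhere. For large $l$ the two choices give the same terms in the numerator of (1), because both terms vanish when $X_n\notin B_l(x)$. By Devroye's theorem, the numerator is asymptotic to $f(x)\Lambda\log l$ w.p.1.

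In block $l$ our denominator gains an additional $\omega_l(r_l^d-r_{l+1}^d)$, where $\omega_l$ is the number of indices in the block before the first visit to $B_l(x)$. This is a truncated geometric variable with parameter $\mu(B_l(x))\sim3^df(x)a_l^d$, and $(n_{l+1}-n_l)a_l^d\to\infty$. The gains are thus independent, with means asymptotic to $1/(3^df(x)l)$ and variances $O(l^{-2})$. So the denominator is asymptotic to $(\Lambda+1/(3^df(x)))\log l$ w.p.1. Take $\alpha=3^d\Lambda$. ∎

## APPENDIX

We use the notation of Step 1. Norms are taken on $U$, and $C,C_1$ depend only on $d,A,\varepsilon$. A *partition* is a finite partition into dyadic cubes. Let $\mathsf E_k$ denote averaging over the dyadic cubes of side $2^{-k}$, with $\mathsf E_k=0$ for $k<0$.

Suppose $\tau_j$ belongs to an $s$-family and $n\rho_n^d\ge L$ for all $n\ge2^{j/2}$. The function $\tau_j$ is bounded, and $\{\tau_j=n\}$ is a union of cubes of side $\rho_n$. Subdividing these cubes gives a partition $\pi_j$ of $U$ such that $\tau_j$ is constant on each member and

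$$L\le\tau_j|Q|<2^dL\quad(Q\in\pi_j).\qquad\text{Consequently}\quad\sum_j2^{-jd}\,\#\pi_j\le s/L, \tag{12}$$

where the sum runs over any set of such $j$. For a dyadic $Q\subset U$ define

$$\Delta_j(Q)=\sup_{t\le2^dL/|Q|}2^{jd}\Big|\int_Q\xi_j(t,x)\,dx\Big|.$$

Since $|u-v|\le(u-v)+2v$ for $u,v\ge0$, we have

$$2^{jd}\int_Q|Y_j|\le\Delta_j(Q)+2^{d+1}AL\qquad(Q\in\pi_j). \tag{13}$$

The first lemma uses the counting of trees that is standard for data-dependent dyadic partitions (see, e.g., [12]).

**LEMMA 1.** *Let $L\ge4A/\varepsilon$. For each $j$ and each dyadic $R\subset U$ there is a random variable $Z_j(R)\ge0$, with $EZ_j(R)\le C_1$, such that every partition $\pi$ of $R$ satisfies*

$$\sum_{Q\in\pi}(\Delta_j(Q)-\varepsilon L)_+\le C_1\,\#\pi+Z_j(R).$$

*Proof.* Put $\phi_Q(y)=2^{jd}|\{x\in Q:y\in W_j(x)\}|$. Then $\sum_{Q\in\pi}\phi_Q\le1$ and $E\phi_Q(X_1)\le A|Q|$. Moreover,

$$\zeta_Q(t):=2^{jd}\int_Q\xi_j(t,x)\,dx=\sum_{i<t}\big(\phi_Q(X_i)-E\phi_Q(X_i)\big).$$

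Cut $[0,2^dL/|Q|]$ into $k=\lceil2^{d+2}A/\varepsilon\rceil$ equal parts, with right endpoints $t_1,\dots,t_k$. The sum $\sum_{i<t}\phi_Q(X_i)$ is nondecreasing in $t$, and its mean grows by at most $2^dAL/k+A\le\varepsilon L/2$ on each part. With $\theta=\varepsilon/(2^{d+1}A)$, it follows that

$$e^{\theta(\Delta_j(Q)-\varepsilon L)_+}\le1+\sum_{l=1}^k\sum_\pm e^{\pm\theta\zeta_Q(t_l)-\theta\varepsilon L/2}.$$

Multiply over $Q\in\pi$ and expand. A term with $m$ factors other than $1$ has the form

$$\exp\Big\{\theta\sum_i(\psi_i-E\psi_i)-m\theta\varepsilon L/2\Big\},$$

where the $\psi_i$ are independent, $|\psi_i|\le1$, and $\sum_iE\psi_i^2\le2^dALm$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$Ee^{\theta(\psi_i-E\psi_i)}\le e^{\theta^2E\psi_i^2}. \tag{14}$$

So each of the $(2k+1)^{\#\pi}$ terms has mean at most $1$.

A partition with $n$ members is described by a tree with fewer than $2n$ vertices, each marked as split or not. There are therefore at most $4^n$ such partitions. Choose $C_1\ge1/\theta$ with $4(2k+1)e^{-\theta C_1}\le1/2$. Let $Z_j(R)$ be the supremum over $\pi$ of the positive part of $\sum_{Q\in\pi}(\Delta_j(Q)-\varepsilon L)_+-C_1\#\pi$. Summing the exponential moments over $\pi$ gives $\theta EZ_j(R)\le\sum_{n\ge1}2^{-n}=1$. ∎

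Write $Z=\sum_j2^{-jd}Z_j(U)$. It depends on $L$, but $EZ\le2C_1$. The next lemma is deterministic; its proof uses a decomposition of the kind found in McLeish [11].

**LEMMA 2.** *For $j$ in a finite set, let $\pi_j$ be a partition of $U$. Let $g_j$ be constant on each set $Q\cap Q_j(x)$, $Q\in\pi_j$, and suppose $\int_Q|g_j|\le\beta2^{-jd}$ for all $Q\in\pi_j$. If $\bar g_j$ is obtained by averaging $g_j$ over the members of $\pi_j$, then*

$$\Big\|\sum_j(g_j-\bar g_j)\Big\|_2^2\le48\beta^2\sum_j2^{-jd}\,\#\pi_j.$$

*Proof.* The function $D_j=g_j-\bar g_j$ vanishes on members of $\pi_j$ of side at most $2^{-j}$. Hence $\mathsf E_jD_j=D_j$, and

$$D_j=\sum_{l\ge0}(\mathsf E_{j-l}-\mathsf E_{j-l-1})D_j.$$

A dyadic cube either is a union of members of $\pi_j$ or lies inside one. Therefore $|\mathsf E_{j-l}D_j|\le2\beta2^{-l}$. Also $\|D_j\|_1\le2\beta2^{-jd}\#\pi_j$. So the $l$-th term above has squared $L_2$ norm at most $4\beta^22^{-l}2^{-jd}\#\pi_j$. For fixed $l$ these terms are orthogonal in $j$. Apply the triangle inequality in $l$, and note that $(\sum_l2^{-l/2})^2<12$. ∎

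**LEMMA 3.** *Let $L\ge4A/\varepsilon$. Let $I$ be a finite set such that $n\rho_n^d\ge L$ whenever $n\ge2^{j/2}$ and $j\in I$. Then every $s$-family satisfies*

$$\Big|\Big\{\Big|\sum_{j\in I}Y_j\Big|>4\varepsilon s\Big\}\Big|\le C\Big(\frac1L+\frac{L+Z}s\Big).$$

*Proof.* Call $Q\in\pi_j$ *bad* if $\Delta_j(Q)>2\varepsilon L$. Let $g_j$ equal $0$ on the bad cubes and $Y_j$ on the others.

On a bad cube the right side of (13) is at most $C(\Delta_j(Q)-\varepsilon L)$. Lemma 1 and (12) give

$$\sum_j\|Y_j-g_j\|_1\le C(s/L+Z).$$

On the other cubes $|\bar g_j|\le2\varepsilon L2^{-jd}/|Q|\le2\varepsilon\lambda_j$, so $\sum_j|\bar g_j|\le2\varepsilon s$ everywhere. Finally, by (13), Lemma 2 applies with $\beta=CL$ and yields $\|\sum_j(g_j-\bar g_j)\|_2^2\le CLs$. Use the inequalities of Markov and Chebyshev, each at level $\varepsilon s$. ∎

**LEMMA 4.** *Suppose $n\rho_n^d\to\infty$, and let $\ell=\lfloor s^{1/4}\rfloor$. For large $s$ there is a random variable $V'_s$, with $EV'_s\le Cs^{-1/4}$, such that every $s$-family satisfies*

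$$\Big|\Big\{\Big|\sum_{j\le2^\ell}Y_j\Big|>9\varepsilon s\Big\}\Big|\le V'_s.$$

*Proof.* Put $\sigma=\lceil s^{1/2}\rceil$ and

$$G_j(x)=\sup_{t\ge0}\big(|\xi_j(t,x)|-\varepsilon t2^{-jd}\big),\qquad H=\sum_{j\le2^\ell}G_j^2\,1\{G_j>\varepsilon\sigma\}.$$

By (14) and the maximal inequality for nonnegative supermartingales, $P\{G_j(x)>u\}\le2e^{-\theta u}$. Hence $E\int H\le1$ for large $s$. Also $|\{H>0\}|\le Cs^{-1}\int H$.

Let $\tau'_j=\min(\tau_j,\sigma2^{jd})$. This is again an $s$-family, with corresponding $\lambda'_j\le\sigma$ and $Y'_j$. Where $H=0$, for $j\le2^\ell$ we have $|Y_j|\le\varepsilon(\lambda_j+\sigma)$ and $|Y_j-Y'_j|\le4\varepsilon\lambda_j$. Writing $\sum'$ for summation over $\ell\le j\le2^\ell$, we get for large $s$

$$\Big|\sum_{j\le2^\ell}Y_j-{\sum}'Y'_j\Big|\le4\varepsilon s+\varepsilon\ell\sigma\le5\varepsilon s\quad\text{on }\{H=0\}. \tag{15}$$

Take $L=\max(4A,C_1)/\varepsilon$. For large $s$ and $j\ge\ell$, the function $\tau'_j$ has a partition $\pi_j$ as in (12). Its members have volume at least $2^{-jd}/\sigma\ge2^{-(j+\ell)d}$. Fix a sign and put

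$$F_j=\pm Y'_j-2\varepsilon\lambda'_j.$$

Then $\mathsf E_{j+\ell}F_j=F_j$.

Let $R\subset U$ be a dyadic cube of side $2^{-(j-\ell)}$. If $R$ is a union of members of $\pi_j$, then Lemma 1 and $\varepsilon L\ge C_1$ give

$$2^{jd}\int_RF_j\le\sum_{Q\in\pi_j,\,Q\subset R}(\Delta_j(Q)-2\varepsilon L)\le Z_j(R).$$

If $R$ lies inside a member, then $2^{jd}\int_RF_j\le\Delta_j(R)\le C+Z_j(R)$, by Lemma 1 for the partition $\{R\}$. Consequently,

$${\sum}'\mathsf E_{j-\ell}F_j(x)\le\Gamma(x):=2^{-\ell d}{\sum}'\big(C+Z_j(Q_{j-\ell}(x))\big),\qquad E\int\Gamma\le C.$$

Next, $|F_j|\le G_j+3\varepsilon\sigma$. By (12), (13) and Lemma 1, $\sum'\|F_j\|_1\le Cs+Z$. Separating the cases $G_j\le\varepsilon\sigma$ and $G_j>\varepsilon\sigma$, we obtain

$${\sum}'\|F_j\|_2^2\le4\sigma(Cs+Z)+16\int H.$$

The functions $F_j-\mathsf E_{j-\ell}F_j=(\mathsf E_{j+\ell}-\mathsf E_{j-\ell})F_j$ are orthogonal when their indices differ by at least $2\ell$. Their sum therefore has squared $L_2$ norm at most $2\ell\sum'\|F_j\|_2^2$. Finally,

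$$\pm{\sum}'Y'_j\le2\varepsilon s+\Gamma+{\sum}'(F_j-\mathsf E_{j-\ell}F_j).$$

Combine this, for both signs, with (15) and the inequalities of Markov and Chebyshev. The lemma follows with

$$V'_s=\frac Cs\int(H+\Gamma)+\frac{C\ell}{s^2}\Big(\sigma s+\sigma Z+\int H\Big),$$

which does not depend on the family. ∎
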